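# A Short Proof of the Limits of Latent Reuse in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model that inherits its latent space from another dataset may be unable to represent the score of its own data. Yu and Yu quantified this by a lower bound on the score error, in terms of principal angles and ambient noise. Their proof rests on an explicit decomposition of the target score. In this work, we obtain the same bound, with the same constants, from one application of Bessel's inequality, without computing the score. The argument also covers non-Gaussian and signal-dependent noise. We further give a short proof of their companion finite-sample theorem, with a smaller statistical term.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Main Results · 4 Discussion · A Proof of Auxiliary Lemmas · B Proof of Main Results

## 1 Introduction

Diffusion models generate data by learning the score of a noise-corrupted distribution [SSK+21]. The score is commonly learned in a compressed space [RBL+22], and one compression map often serves several datasets. Yu and Yu [YY26] analyzed this practice for data near a linear subspace. Their main theorem [YY26, Theorem 2] shows that a frozen latent space forces a score error that neither more data nor a larger network can remove.

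That bound involves only second moments and angles, yet its proof uses the exact form of the target score. This suggests a question: *can the bound be proved without finding the score?*

One line of work studies diffusion models through their behavior along and across a subspace. Jing et al. [JCBJ22] measure the cost of restricting to a subspace by the score error orthogonal to it. Chen et al. [CHZW23] decompose the score of data supported on a subspace, and deduce subspace recovery from a small score error. The proof in [YY26], which is the only earlier proof of the bound that we know, extends this decomposition to noisy data. It then expands the projected score, removes a cross term, and treats the signal and the noise by separate trace computations. Later work considers Wasserstein shifts in place of frozen subspaces [LCZY26].

A much older line of work treats scores as conditional expectations, and hence as orthogonal projections in $L^2$. It includes Tweedie's formula [Efr11] and the projection proofs of Fisher information inequalities [Bla65, MB07]. We take our tools from there. From [YY26] we keep the opening step, which is to look only at directions outside the frozen subspace. In each such direction, the score error is itself an orthogonal projection. The two terms of the bound come from its components on two orthogonal subspaces.

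Our contributions are the following.

- **The lower bound from one inequality.** We prove Theorem 2, which is [YY26, Theorem 2], by applying Bessel's inequality to a scalar random variable. The density factorization, the score decomposition and the matrix trace inequality are not needed.
- **Weaker hypotheses from the same proof.** Corollary 3 shows that the ambient noise need not be Gaussian, isotropic, or independent of the signal.
- **A shorter finite-sample analysis.** Theorem 5 implies [YY26, Theorem 5] and removes a factor $\epsilon^{-2}$ from it. This part adapts a known variance bound for differences of denoising losses [YP25, HST24]. It is independent of the lower bound.

The complete proof of the main theorem consists of the proof of Lemma 1 and the first proof in Appendix B.1.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $X$, the space of square-integrable real functions of $X$ is $L^2(X)$. We follow the notation of [YY26] but drop most domain indices, so our $V,A,\sigma,g,\mu,\mathcal L$ are their $V_1,A_2,\sigma_2,g_2,\mu_2,\mathcal L_2$.

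## 2 Preliminaries

We recall the forward process and the one identity we need about it, and then describe the data model.

### 2.1 Diffusion Models

**Framework.** Fix $0<t_0<T$, and put $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. Only one time of the Ornstein–Uhlenbeck process is considered at once, so we may write
$$X_t=\alpha(t)X_0+\sqrt{h(t)}\,\xi,$$
where $\xi\sim\mathcal N(0,I_D)$ is independent of the data point $X_0$. Let $p_t$ be the density of $X_t$.

**Score Matching.** The risk of a score model $s$ is
$$\mathcal L(s):=\frac1{T-t_0}\int_{t_0}^T\mathbb E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,\mathrm dt .$$
The following classical identity holds for every data distribution.

**Lemma 1 (Tweedie's formula).** *Let $Z$ be a random vector in $\mathbb R^m$, let $\xi\sim\mathcal N(0,I_m)$ be independent of $Z$, and let $h>0$. The density $\pi$ of $X=Z+\sqrt h\,\xi$ satisfies $h\nabla\log\pi(X)=-\sqrt h\,\mathbb E[\xi\mid X]$. In particular, if $Z$ is integrable, then*
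$$X+h\nabla\log\pi(X)=\mathbb E[Z\mid X].$$

### 2.2 Source-target Setting

The source distribution enters only through a fixed matrix $V\in\mathbb R^{D\times d_1}$ with orthonormal columns. The target distribution follows the model of [YY26].

**Assumption 1.** *The target data are $X_0=Az+\varepsilon$. Here $A\in\mathbb R^{D\times d_2}$ has orthonormal columns, $z$ is a random vector in $\mathbb R^{d_2}$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_D)$ is independent of $z$, with $\sigma>0$.*

Put $P^\perp:=I_D-AA^\top$ and $\tilde h(t):=\alpha^2(t)\sigma^2+h(t)$. Let $p_t^{\rm LD}$ be the density of $Y_t:=A^\top X_t$, and define
$$g(y,t):=y+h(t)\nabla\log p_t^{\rm LD}(y),\qquad \mu(t):=\lambda_{\min}\big(\mathbb E[g(Y_t,t)g(Y_t,t)^\top]\big).$$
The definition of $\mu$, here as in [YY26], presupposes that $g(Y_t,t)$ is square integrable. Lemma 1 gives $g(Y_t,t)=Y_t-\sqrt{h(t)}\,\mathbb E[A^\top\xi\mid Y_t]$, so this is equivalent to $\mathbb E\|z\|^2<\infty$, which we assume throughout.

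## 3 Main Results

Section 3.1 contains the lower bound and its extension. Section 3.2 treats training from finitely many target samples.

### 3.1 Irreducible Error via Bessel's Inequality

Let $\mathcal S_{\rm str}(V)$ consist of the models
$$s_f(x,t)=\frac{Vf(V^\top x,t)-x}{h(t)},\qquad f\text{ measurable}.$$
Let $\mathcal S_{\rm freeze}(V)$ be any nonempty subclass in which $\|f\|\leqslant K$ everywhere, such as the ReLU class of [YY26]. Write $\mathcal B_{\rm str}(V)$ and $\mathcal B_{\rm freeze}(V)$ for the infima of $\mathcal L$ over these classes. With $r=\min\{d_1,d_2\}$, the principal angles $\theta_1,\dots,\theta_r$ are the angles whose cosines are the singular values of $V^\top A$.

**Theorem 2** ([YY26, Theorem 2])**.** *Under Assumption 1,*
$$\mathcal B_{\rm str}(V)\geqslant\frac1{T-t_0}\int_{t_0}^T\Bigg[\frac{\mu(t)}{h^2(t)}\Big(d_2-\sum_{j=1}^r\cos^2\theta_j\Big)+\frac{\sigma^4\alpha^4(t)}{h^2(t)\tilde h(t)}\Big(D-d_1-d_2+\sum_{j=1}^r\cos^2\theta_j\Big)\Bigg]\mathrm dt .$$
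*Since $\mathcal B_{\rm freeze}(V)\geqslant\mathcal B_{\rm str}(V)$, the bound also applies to $\mathcal B_{\rm freeze}(V)$.*

The idea is as follows. In a direction $q\perp\operatorname{col}(V)$, the rescaled error of every model equals the best prediction of $\alpha(t)q^\top X_0$ from $X_t$. Consider two restricted predictions: one uses only $Y_t$, and the other is a multiple of $q^\top P^\perp X_t$. They lie in orthogonal subspaces, so their mean squares add up to at most that of the best prediction. The first gives the signal term and the second gives the noise term.

Because the best prediction is never computed, little is required of the noise.

**Corollary 3.** *Theorem 2 remains true if Assumption 1 is replaced by $\mathbb E\|X_0\|^2<\infty$ and*
$$\mathbb E[P^\perp X_0\mid A^\top X_0]=0,\qquad \mathbb E[P^\perp X_0X_0^\top P^\perp]\succeq\sigma^2P^\perp ,$$
*where $A^\top A=I_{d_2}$. It also remains true if $f$ is allowed to depend on all of $x$.*

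The first condition says that the projection onto $\operatorname{col}(A)$ is self-consistent in the sense of [TF96]. An example is $X_0=Az+\kappa(z)\varepsilon$, with a scalar noise level satisfying $\mathbb E\kappa^2(z)=1$. For such data $p_t$ need not factorize, so the decomposition used in [YY26] is unavailable.

### 3.2 Statistical Error via Loss Differences

We turn to the companion upper bound. It requires a tail condition, but not the smoothness and Lipschitz conditions of [YY26].

**Assumption 2.** *There are $B_0,C_1,C_2>0$ such that $z$ has a density bounded by $(2\pi)^{-d_2/2}C_1e^{-C_2\|z\|^2/2}$ for $\|z\|\geqslant B_0$.*

Let $x_1,\dots,x_N$ be independent copies of $X_0$. Let $\hat s$ minimize $\sum_i\ell(x_i;s)$ over $\mathcal S_{\rm freeze}(V)$, where
$$\ell(x;s):=\frac1{T-t_0}\int_{t_0}^T\mathbb E\Big[\Big\|s(X_t,t)-\frac{\alpha(t)x-X_t}{h(t)}\Big\|^2\,\Big|\,X_0=x\Big]\mathrm dt .$$
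For $\delta\in(0,1)$, put $u:=\log(8N/\delta)$ and
$$R_z:=C_z(1+\sigma)(\sqrt{d_2}+\sqrt u),\qquad R_\perp:=C_\perp\sigma(\sqrt{D-d_2}+\sqrt u),\qquad R:=\sqrt{R_z^2+R_\perp^2}.$$
Let $\mathcal T:=\{x:\|A^\top x\|\leqslant R_z,\ \|P^\perp x\|\leqslant R_\perp\}$.

**Lemma 4.** *Under Assumptions 1 and 2, if $C_z$ and $C_\perp$ are large enough in terms of $B_0,C_1,C_2$ alone, then*
$$\mathbb P(X_0\notin\mathcal T)\leqslant3\Big(\frac{\delta}{8N}\Big)^2,\qquad\mathbb E\|X_0\|^4\leqslant2R^4 .$$

Fix such constants. Let $\mathcal N(\iota)$ be the $\iota$-covering number of $\{\ell(\cdot;s)\mathbf 1_{\mathcal T}:s\in\mathcal S_{\rm freeze}(V)\}$ in the supremum norm, and let $w:=(T-t_0)^{-1}\int_{t_0}^Th^{-2}(t)\,\mathrm dt$.

**Theorem 5.** *Under Assumptions 1 and 2, for each $\iota>0$, with probability at least $1-\delta$,*
$$\mathcal L(\hat s)\leqslant3\,\mathcal B_{\rm freeze}(V)+4\iota+\frac{32\,w\,(K+R)^2}{N}\log\frac{8\mathcal N(\iota)}\delta .$$

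To recover [YY26, Theorem 5], let $s_{\rm comp}$ be their comparator, namely $s_f$ with $f(y,t)=V^\top A\,g((V^\top A)^\dagger y,t)$, and put $\mathcal U_{\rm comp}:=\mathcal L(s_{\rm comp})$. Their approximation error $\inf\mathcal A_{\rm comp}$ is the squared distance from $s_{\rm comp}$ to $\mathcal S_{\rm freeze}(V)$ in the norm defining $\mathcal L$. The triangle inequality therefore gives $\mathcal B_{\rm freeze}\leqslant2\,\mathcal U_{\rm comp}+2\inf\mathcal A_{\rm comp}$.

By concavity, $h(t)\geqslant t\,h(T)/T$. Hence $w\leqslant C_T/(t_0(T-t_0))$, where $C_T:=(T/h(T))^2$ is the constant that also appears in their proof. It follows that
$$\mathcal L(\hat s)\leqslant6\,\mathcal U_{\rm comp}+6\inf\mathcal A_{\rm comp}+4\iota+64\,C_T\frac{K^2+R_z^2+R_\perp^2}{Nt_0(T-t_0)}\Big[\log\mathcal N(\iota)+\log\frac8\delta\Big].$$
Their hypothesis is $\inf\mathcal A_{\rm comp}\lesssim(d_1+1)\epsilon^2/(t_0(T-t_0))$, for an accuracy $\epsilon$ that their proof takes in $(0,1)$. Inserting it gives their theorem, without the factor $\epsilon^{-2}$ in the last term.

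## 4 Discussion

The lower bound on frozen reuse needs two properties of the target: it is conditionally centered on a subspace, and it has variance in the normal directions. In the Gaussian model, the score decomposition of [YY26] shows that our use of Bessel's inequality is an equality. The theorem requires only the inequality, which is why the decomposition can be dropped with no loss in the constants.

Upper bounds on the geometric error are different, since Bessel's inequality points the wrong way for them. We have not revisited the principal-angle estimate of $\mathcal U_{\rm comp}$ or the mixed-training results in [YY26]. Our proof also relies on the outputs of the decoder lying in a fixed subspace, and it would be interesting to find a version for curved decoders.

## A Proof of Auxiliary Lemmas

**Proof of Lemma 1.** Let $\varphi$ be the $\mathcal N(0,hI_m)$ density, so that $\pi(x)=\mathbb E\varphi(x-Z)$. Since $\nabla\varphi$ is bounded, we may differentiate under the expectation to get $h\nabla\pi(x)=\mathbb E[(Z-x)\varphi(x-Z)]$. Dividing by $\pi(x)$ and using Bayes' rule gives $h\nabla\log\pi(X)=\mathbb E[Z-X\mid X]$. ∎

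**Proof of Lemma 4.** Suppose a random vector $\zeta\in\mathbb R^m$ satisfies $\mathbb Ee^{\|\zeta\|^2/\kappa^2}\leqslant e^m$. Markov's inequality then gives
$$\mathbb P\big(\|\zeta\|>\sqrt2\,\kappa(\sqrt m+\sqrt v)\big)\leqslant e^{-2v},\qquad v\geqslant0 .$$
The hypothesis holds for $\mathcal N(0,\sigma^2I_m)$ with $\kappa=2\sigma$. By Assumption 2,
$$\mathbb Ee^{C_2\|z\|^2/4}\leqslant e^{C_2B_0^2/4}+C_1(2/C_2)^{d_2/2}\leqslant e^{cd_2}$$
for some $c=c(B_0,C_1,C_2)\geqslant1$. By Jensen's inequality, the hypothesis therefore holds for $z$ with $\kappa^2=4c/C_2$.

Apply the tail bound to $z$, $A^\top\varepsilon$ and $P^\perp\varepsilon$, in dimensions $d_2$, $d_2$ and $D-d_2$. Taking $v=u$ proves the first claim. Taking $v=yu$ with $y\geqslant1$, and using $u>2$, gives $\mathbb P(\|X_0\|^2>yR^2)\leqslant3e^{-4y}$. Hence $\mathbb E\|X_0\|^4/R^4\leqslant1+\int_1^\infty6ye^{-4y}\,\mathrm dy\leqslant2$. ∎

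## B Proof of Main Results

### B.1 Proof of Section 3.1

**Proof of Theorem 2.** Fix $s\in\mathcal S_{\rm str}(V)$ and $t\in[t_0,T]$. Write $X=X_t$ and $Y=Y_t$, and suppress the argument $t$. Let $q\perp\operatorname{col}(V)$ be a unit vector, write $q=Aa+b$ with $b\perp\operatorname{col}(A)$, and put
$$S:=\alpha\,q^\top X_0,\qquad W:=b^\top X=b^\top(\alpha\varepsilon+\sqrt h\,\xi).$$
Since $q^\top s(X)=-q^\top X/h$, Lemma 1 shows that the error in direction $q$ is given by
$$h\,q^\top\big(\nabla\log p_t(X)-s(X)\big)=\mathbb E[S\mid X].\tag{B.1}$$

The variables $b^\top X_0=b^\top\varepsilon$ and $b^\top\xi$ are centered and independent of $Y$. Together with Lemma 1 for $Y=\alpha A^\top X_0+\sqrt h\,A^\top\xi$, this gives
$$\mathbb E[W\mid Y]=0,\qquad\mathbb E[S\mid Y]=a^\top g(Y).\tag{B.2}$$
Directly from the definitions, $\mathbb E[SW]=\alpha^2\sigma^2\|b\|^2$ and $\mathbb EW^2=\tilde h\|b\|^2$.

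By (B.2), $L^2(Y)$ and the span of $W$ are orthogonal subspaces of $L^2(X)$. The projection of $S$ onto $L^2(X)$ is $\mathbb E[S\mid X]$, so Bessel's inequality yields
$$\mathbb E\big[\mathbb E[S\mid X]^2\big]\geqslant\mathbb E\big[\mathbb E[S\mid Y]^2\big]+\frac{(\mathbb E[SW])^2}{\mathbb EW^2}\geqslant\mu\|a\|^2+\frac{\alpha^4\sigma^4}{\tilde h}\|b\|^2,\tag{B.3}$$
where the term involving $W$ is omitted if $b=0$.

Now sum (B.3) as $q$ runs over an orthonormal basis of $\operatorname{col}(V)^\perp$. By (B.1), the left sides add up to $h^2\,\mathbb E\|s(X)-\nabla\log p_t(X)\|^2$ or less. On the right, $a=A^\top q$ and $\|a\|^2+\|b\|^2=1$, so
$$\sum_q\|a\|^2=\|A\|_F^2-\|V^\top A\|_F^2=d_2-\sum_{j=1}^r\cos^2\theta_j,\qquad\sum_q\|b\|^2=D-d_1-\sum_q\|a\|^2 .$$
Divide by $h^2$, average over $t$, and take the infimum over $s$. ∎

**Proof of Corollary 3.** Identity (B.1) uses only $q^\top V=0$, so the input of $f$ is irrelevant. Since $\xi$ is independent of $X_0$, the first hypothesis shows that $b^\top X_0$ and $b^\top\xi$ have mean zero given $(A^\top X_0,A^\top\xi)$. They therefore have mean zero given $Y$, and (B.2) holds.

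For $b\neq0$, put $v:=\mathbb E(b^\top X_0)^2/\|b\|^2\geqslant\sigma^2$. Then $\mathbb E[SW]=\alpha^2v\|b\|^2$ and $\mathbb EW^2=(\alpha^2v+h)\|b\|^2$. As $v^2/(\alpha^2v+h)$ increases with $v$, (B.3) holds as well. The summation is unchanged. ∎

### B.2 Proof of Section 3.2

The proof follows the usual route from a variance bound to an oracle inequality. For earlier versions in score estimation, see [YP25, HST24, SAL25, FSLN26].

**Proof of Theorem 5.** We may assume $\mathcal N(\iota)<\infty$. Put $H:=w(K+\|X_0\|)^2$ and $H_0:=w(K+R)^2$, so that $H\leqslant H_0$ when $X_0\in\mathcal T$. Fix $\bar s\in\mathcal S_{\rm freeze}(V)$ with $\mathcal L(\bar s)\leqslant\mathcal B_{\rm freeze}(V)+H_0/N$.

**Step 1: Least-squares form.** Let $\tau\in[t_0,T]$ be an independent random time with density proportional to $h^{-2}$. For $s=s_f\in\mathcal S_{\rm freeze}(V)$, put $F_s:=Vf(V^\top X_\tau,\tau)$ and $Z:=\alpha(\tau)X_0$. By the definition of $\ell$ and Lemma 1,
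$$\ell(X_0;s)=w\,\mathbb E\big[\|F_s-Z\|^2\mid X_0\big],\qquad\mathcal L(s)=w\,\mathbb E\big\|F_s-\mathbb E[Z\mid X_\tau,\tau]\big\|^2 .$$
Let $\Delta_s:=\ell(X_0;s)-\ell(X_0;\bar s)$ and $U_s:=w\,\mathbb E[\|F_s-F_{\bar s}\|^2\mid X_0]$, both functions of $X_0$. Then
$$\mathbb E\Delta_s=\mathcal L(s)-\mathcal L(\bar s),\qquad\mathbb EU_s\leqslant2\mathcal L(s)+2\mathcal L(\bar s),\qquad|\Delta_s|\leqslant H,\qquad\Delta_s^2\leqslant4HU_s .$$
The first relation is Pythagoras' theorem, and is the identity of [Vin11]. The second follows from the triangle inequality. The third holds because both losses lie in $[0,H]$. The fourth is Cauchy–Schwarz applied to $\Delta_s=w\,\mathbb E[\langle F_s-F_{\bar s},F_s+F_{\bar s}-2Z\rangle\mid X_0]$.

**Step 2: An exponential moment.** Put $\lambda:=1/(16H_0)$ and $\Delta_s':=\Delta_s\mathbf 1_{\{X_0\in\mathcal T\}}$. On $\mathcal T$ we have $\lambda\Delta_s^2\leqslant U_s/4$. Off $\mathcal T$ we have $\Delta_s\leqslant2\sqrt{HU_s}\leqslant U_s/4+4H$. In both cases,
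$$\Delta_s'-\lambda(\Delta_s')^2\geqslant\Delta_s-U_s/4-4H\mathbf 1_{\{X_0\notin\mathcal T\}} .$$
Lemma 4 and Minkowski's inequality give $\mathbb EH^2\leqslant2H_0^2$. By Cauchy–Schwarz and Lemma 4 again, $\mathbb E[H\mathbf 1_{\{X_0\notin\mathcal T\}}]\leqslant\sqrt6\,H_0\delta/(8N)\leqslant H_0/(2N)$. Therefore
$$\mathbb E\big[\Delta_s'-\lambda(\Delta_s')^2\big]\geqslant m(s):=\tfrac12\mathcal L(s)-\tfrac32\mathcal L(\bar s)-\frac{2H_0}N .$$
Since $|\lambda\Delta_s'|\leqslant1$ and $e^{-x}\leqslant1-x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{-\lambda\Delta_s'}\leqslant e^{-\lambda m(s)}$. Independence and Markov's inequality now give
$$\mathbb P\Big(\frac1N\sum_{i=1}^N\Delta_s'(x_i)\leqslant2\iota\Big)\leqslant e^{-N\lambda(m(s)-2\iota)} .\tag{B.4}$$

**Step 3: Union bound.** Call $s$ *bad* if $m(s)>2\iota+(N\lambda)^{-1}\log(2\mathcal N(\iota)/\delta)$. For each ball of a minimal $\iota$-cover that contains the truncated loss of a bad model, select one such model.

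By (B.4) and Lemma 4, with probability at least $1-\delta/2-3\delta^2/(64N)\geqslant1-\delta$, every selected model has $N^{-1}\sum_i\Delta_s'(x_i)>2\iota$ and every $x_i$ lies in $\mathcal T$. Functions in the same ball differ by at most $2\iota$. On this event, every bad model thus has larger empirical risk than $\bar s$, so $\hat s$ is not bad. That is,
$$\mathcal L(\hat s)\leqslant3\mathcal L(\bar s)+4\iota+\frac{H_0}N\Big(4+32\log\frac{2\mathcal N(\iota)}\delta\Big).$$
The theorem follows from the choice of $\bar s$ and the inequality $7\leqslant32\log4$. ∎
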